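# A DIMENSION THRESHOLD FOR THE OPTIMALITY OF THE FORTET–MOURIER METRIC IN THE ERM FORMULATION OF STOCHASTIC LINEAR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li and Xu bounded the change in expected residual minimization (ERM) solutions of stochastic linear variational inequalities in terms of the Fortet–Mourier distance $\zeta_2$. This paper determines when a smaller distance can be used. We take the worst case over a normalized class of instances satisfying their assumptions, with $n$ decision variables and $l\ge2$ random parameters. For distributions on the unit ball, the worst-case distance between ERM solutions is comparable to $\zeta_2$, uniformly over all pairs of distributions, if and only if $n\ge l+2$. For $n=l+1$ it can be smaller by an unbounded factor, which is at most logarithmic in $1/\zeta_2$. For $n\le l$ it can be smaller by a power of $\zeta_2$. For $n\ge l+2$ and distributions with second moment at most one on a ball of radius $R\ge1$, the best comparison constant has exact order $\sqrt{\log(2R)}$.

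*2020 Mathematics Subject Classification.* 90C15, 90C33, 90C31.

*Key words and phrases.* Stochastic variational inequality, ERM formulation, quantitative stability, Fortet–Mourier metric, Ornstein non-inequality.

## 1. Introduction

Let $S\subseteq\mathbb R^n$ be closed and convex, and let $\xi$ be a random vector in $\mathbb R^l$ with distribution $P$. The stochastic linear variational inequality asks for $x^*\in S$ with
$$(x-x^*)^T(M(\xi)x^*+q(\xi))\ge0\quad\text{for all }x\in S,\text{ almost surely}.\tag{1}$$
Such a point rarely exists. The ERM approach of Chen and Fukushima [4], in the form given by Luo and Lin [9], replaces (1) by
$$\min_{x\in S}f_P(x):=\mathbb E_P[f(x,\xi)],\qquad f(x,\xi):=\max_{y\in S}\Big\{(x-y)^T(M(\xi)x+q(\xi))-\frac\alpha2\|x-y\|^2\Big\}.\tag{2}$$

Let $\mu_P$ be the least eigenvalue of the symmetric part of $\mathbb E_P[M(\xi)]$. Liu, Li and Xu [8, Theorem 3.7] assume that $M$ and $q$ are affine, that $0<\alpha<2\mu_P$, and that a boundedness condition holds which is automatic for compact $S$. When $P$ is replaced by a nearby distribution $Q$, they bound the change in the solution of (2) by a function of $\zeta_2(P,Q)$. They select $\zeta_2$ because a multiple of $f(x,\cdot)$ belongs to its generator. This shows that $\zeta_2$ is sufficient. We ask whether it is necessary.

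Their argument follows the method of Rachev and Römisch [12], in which a problem-dependent distance is bounded above by a canonical metric. Under strong convexity, a distance generated by gradients gives Lipschitz estimates; see Shapiro [14] and Römisch and Surowiec [13]. Convexity conditions for (2) and its robust version appear in [1, 6]. These stability results are upper bounds, and we know of no converse for (2). The closest results in the reverse direction compare the Kantorovich metric with its one-dimensional projections [2, 3, 10].

Our contributions concern the quantity $D_n(P,Q)$, the largest distance between the ERM solutions for $P$ and $Q$ over normalized instances with $n$ variables (Definitions 2.2 and 2.4). It is the smallest right-hand side that a stability estimate uniform over these instances can have. A standard argument gives $D_n\le C\zeta_2$. For $l\ge2$ and distributions on the unit ball, with $\delta=\zeta_2(P,Q)$, we prove the following bounds.

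| Dimension | For every pair $P\neq Q$ | For some pair, at each small $\delta$ |
|---|---|---|
| $n\ge l+2$ | $D_n\ge c\,\delta$ | $D_n\le C\delta$ |
| $n=l+1$ | $D_n\ge c\,\delta/\log(4/\delta)$ | $D_n\le C\delta\sqrt{\log\log(1/\delta)/\log(1/\delta)}$ |
| $2\le n\le l$ | $D_n\ge c\,\delta^{(l+2)/2}$ | $D_n\le C\delta^{(l-n+3)/2}$ |

Thus, once $n\ge l+2$, every perturbation of every such distribution moves the solution of some instance by a constant fraction of $\zeta_2$. With one variable fewer this is false. For $n\ge l+2$, supports of radius $R$ and second moments at most one, we show that the loss is exactly of order $\sqrt{\log(2R)}$.

The example for $n=l+1$ is the most delicate part. It rests on the phenomenon behind Ornstein's $L^1$ non-inequality [11], and borrows from the laminates of Conti, Faraco and Maggi [5] and the Riesz products of Kazaniecki and Wojciechowski [7]. The additional difficulty here is that one example must work against all convex sets and all coefficient matrices, including nearly singular ones.

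We write $B$ for the closed unit ball, $\Pi_S$ for the Euclidean projection onto $S$, $d(z,S)$ for the distance to $S$, and $N_S(z):=z-\Pi_S(z)$. Norms are Euclidean or induced. The Jacobian of a map $G$ is $\partial G$, and $\partial_wG$ is its derivative along $w$. We set $\xi_0:=1$ and always write $\nu:=P-Q$. Positive constants $c,C$ depend only on $l$ and the numbers $K,\mu$ fixed below. The symbol $O(t)$ denotes a quantity of norm at most $Ct$.

Section 2 defines the class of instances and proves the upper bound. Section 3 treats $n\ge l+2$, Section 4 treats $n\le l+1$, and Section 5 concludes.

## 2. Preliminaries

Unless stated otherwise, $l\ge1$.

**Definition 2.1.** For $R\ge1$, let $\mathcal P_R$ be the set of distributions on $RB\subset\mathbb R^l$ with $\mathbb E\|\xi\|^2\le1$. For $P,Q\in\mathcal P_R$, the distance $\zeta_2(P,Q)$ is the supremum of $|\int h\,d\nu|$ over all $h$ satisfying
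$$|h(\xi)-h(\xi')|\le\max\{1,\|\xi\|,\|\xi'\|\}\,\|\xi-\xi'\|.\tag{3}$$

On $\mathcal P_1$ this is the Kantorovich metric. Dividing $M$ and $q$ by $\alpha$, we may take $\alpha=1$. The condition $\alpha<2\mu_P$ then reads $\mu_P>1/2$. Fix $K\ge2$ and $\mu\in(1/2,1]$.

**Definition 2.2.** An instance $(S,M,q)$ of dimension $n$ is *admissible* for $P,Q$ if $S\subset\mathbb R^n$ is compact and convex, $0\in S$, and
$$M(\xi)=\sum_{i=0}^l\xi_iM_i,\qquad q(\xi)=\sum_{i=0}^l\xi_iq_i,\qquad\|M_i\|,\|q_i\|\le K,\qquad\mu_P,\mu_Q\ge\mu.$$

Admissible instances satisfy the assumptions of [8, Theorem 3.7]. Put $z(x,\xi):=(I-M(\xi))x-q(\xi)$. The next two lemmas use standard arguments; compare [1, 13, 14].

**Lemma 2.3.** *Let $P,Q\in\mathcal P_R$. For an admissible instance, (2) has a unique solution $x_P$, characterized by*
$$x_P=\Pi_S(w_P),\qquad w_P:=\mathbb E_P\big[z(x_P,\xi)+(M(\xi)-I)^T(\Pi_S(z(x_P,\xi))-x_P)\big].\tag{4}$$
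*Moreover, $\|x_P\|\le C$ and $\|x_P-x_Q\|\le C\|\nabla f_P(x_P)-\nabla f_Q(x_P)\|$.*

*Proof.* The function $\Phi_S(z):=\max_{y\in S}\{y^Tz-\|y\|^2/2\}$ is convex with gradient $\Pi_S$, and
$$f(x,\xi)=x^T(M(\xi)-I/2)x+q(\xi)^Tx+\Phi_S(z(x,\xi)).$$
Hence $f_P$ and $f_Q$ are strongly convex with modulus $2\mu-1$, and
$$\nabla_xf=x-z-(M-I)^T(\Pi_S(z)-x).\tag{5}$$
Equation (4) is the optimality condition $x_P=\Pi_S(x_P-\nabla f_P(x_P))$. Strong convexity and optimality give $(2\mu-1)\|x_P\|\le\|\nabla f_P(0)\|\le C$, and
$$(2\mu-1)\|x_P-x_Q\|^2\le(\nabla f_Q(x_P)-\nabla f_P(x_P))^T(x_P-x_Q).\qquad\square$$

**Definition 2.4.** Let $D_n(P,Q)$ be the supremum of $\|x_P-x_Q\|$ over the admissible instances of dimension $n$. Let
$$T_n(P,Q):=\sup\Big\|\int\xi_i\,N_S(A\xi+b)\,d\nu\Big\|,$$
where the supremum is over $0\le i\le l$, compact convex sets $S\subset\mathbb R^n$ containing $0$, and $A\in\mathbb R^{n\times l}$, $b\in\mathbb R^n$ with $\|A\|,\|b\|\le1$.

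**Lemma 2.5.** *On $\mathcal P_R$ we have $D_n\le CT_n$ and $T_n\le3\zeta_2$.*

*Proof.* Write $z(x_P,\xi)=A\xi+b$, where $\|A\|,\|b\|\le C$. By (5), $\nabla_xf(x_P,\xi)$ is the sum of $(M(\xi)-I)^TN_S(A\xi+b)$ and a quadratic polynomial with bounded coefficients. The first term has $\nu$-integral $O(T_n)$, because $N_{tS}(tz)=tN_S(z)$ for $t>0$. So does the second, because the choice $S=\{0\}$ gives $|\int\xi_i\xi_j\,d\nu|\le T_n$. Now apply Lemma 2.3.

For the second inequality, $N_S$ is nonexpansive and vanishes at $0$. Hence $\xi_iu^TN_S(A\xi+b)/3$ satisfies (3) whenever $\|u\|,\|A\|,\|b\|\le1$. $\square$

We record three elementary facts.

First, $D_n\le D_{n+1}$, as one sees by passing to $(S\times\{0\},M\oplus1,(q,0))$.

Second, the change $(S,q)\mapsto(S-y,q+My)$ translates the solutions, and $(S,q)\mapsto(tS,tq)$ dilates them. Therefore
$$\|x_P-x_Q\|\le CD_n(P,Q)\tag{6}$$
still holds if the requirements $0\in S$ and $\|q_i\|\le K$ are relaxed to $d(0,S)\le C$ and $\|q_i\|\le C$.

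Third, the instance $S=B$, $M=I$, $q=-\xi_ie_1$ has $x_P=\mathbb E_P[\xi_i]e_1$. Hence
$$\Big|\int\xi_i\,d\nu\Big|\le D_n(P,Q).\tag{7}$$

## 3. Lower bounds and optimality of the Fortet–Mourier metric

Throughout this section $P,Q\in\mathcal P_R$. A change in $\nabla f_P$ need not move the solution, since the constraint can absorb its normal component. The first lemma overcomes this by trying two matrices that send the change in perpendicular directions.

**Lemma 3.1.** *Let $n\ge l+1$ and $A\xi:=(\xi,0)\in\mathbb R^n$. Let $S_0\subset\mathbb R^n$ be compact and convex, with $d(0,S_0)\le4$ and $d(A\xi,S_0)\ge2$ for all $\xi\in RB$. Then*
$$\Big\|\int\xi_i\,\Pi_{S_0}(A\xi)\,d\nu\Big\|\le CD_n(P,Q),\qquad0\le i\le l.$$

*Proof.* Write $D=D_n(P,Q)$. By Lemma 2.3, $D\le C$. At points of distance at least $2$ from $S_0$ we have $\Pi_{S_0}=2\Pi_{S_0+B}-\Pi_{S_0+2B}$. It therefore suffices to show $\|V\|\le CD$ for
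$$V:=\int a(\xi)\,\Pi_S(A\xi)\,d\nu,$$
where $S=S_1+B$, $S_1\in\{S_0,S_0+B\}$ and $a\in\{1,1+\xi_1,\dots,1+\xi_l\}$. Under both distributions, $0\le\mathbb Ea\le2$ and $\mathbb Ea^2\le4$.

Choose a skew-symmetric matrix $U_1$ with $\|U_1\|=1$ and $\|U_1V\|=\|V\|$. Let $U\in\{I,U_1\}$ and $0<\tau\le1/4$. The constants below do not depend on $\tau$. The map
$$x\mapsto\Pi_S\big(\mathbb E_P[A\xi+\tau a(\xi)U(\Pi_S(A\xi)-x)]\big)$$
is a contraction with factor $1/2$, and its fixed point $x^*$ satisfies $\|x^*\|\le C$. Define
$$M(\xi):=I+\tau a(\xi)U^T,\qquad q(\xi):=(I-M(\xi))x^*-A\xi.$$
Then $\|M_i\|\le2$ and $\mu_P,\mu_Q\ge1$, so (6) applies. Also
$$z(x,\xi)=A\xi-\tau a(\xi)U^T(x-x^*),$$
so $x_P=x^*$ by (4). From (4), (6) and (7) we obtain
$$w_P-w_Q=\tau UV+O(D),\qquad w_P=\mathbb E_P[A\xi]+O(\tau).\tag{8}$$

Since $S=S_1+B$, every $w\in\mathbb R^n$ satisfies $w=\Pi_S(w)+d(w,S)N_{S_1}(\Pi_S(w))$. Put $t_P=d(w_P,S)$ and $t_Q=d(w_Q,S)$, both at most $C$. Subtracting the identities for $w_P$ and $w_Q$ gives
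$$w_P-w_Q=(t_P-t_Q)N_{S_1}(x_P)+O(D).$$
By (8), $|t_P-t_Q|\le\tau\|V\|+CD$ and $N_{S_1}(x_P)=m_0+O(\tau)$. Here $m_0:=N_{S_1}(\Pi_S(\mathbb E_P[A\xi]))$ depends on neither $U$ nor $\tau$. Consequently
$$\tau\,d(UV,\mathbb Rm_0)\le C\tau^2\|V\|+CD.$$
The vectors $V$ and $U_1V$ are orthogonal and of equal length, so one of them has distance at least $\|V\|/\sqrt2$ from $\mathbb Rm_0$. Choose the corresponding $U$, and take $\tau$ to be a small constant. $\square$

We next construct convex sets with prescribed projections. The construction uses the usual interpolation criterion for convex sets; see, for example, [15]. For a differentiable function $\rho$, put
$$\mathcal B_\rho(\xi',\xi):=\rho(\xi')-\rho(\xi)-\nabla\rho(\xi)^T(\xi'-\xi).$$

**Lemma 3.2.** *Let $n\ge l+1$, and let $\rho\in C^1(RB)$ satisfy $\rho\ge2$ and $\rho(0)\le4$. Let $v:RB\to\mathbb R^{n-1}$ be continuous, with $\|v\|\le1/2$ and first $l$ coordinates equal to $\nabla\rho$. Suppose that*
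$$\rho(\xi')\|v(\xi')-v(\xi)\|^2\le\mathcal B_\rho(\xi',\xi)\qquad\text{for all }\xi,\xi'\in RB.\tag{9}$$
*Then $\|\int\xi_i\,\rho v\,d\nu\|\le CD_n(P,Q)$ for $0\le i\le l$.*

*Proof.* The unit vectors $u:=(v,\sqrt{1-\|v\|^2})$ satisfy $\|u(\xi')-u(\xi)\|^2\le2\|v(\xi')-v(\xi)\|^2$. Put $y(\xi):=A\xi-\rho(\xi)u(\xi)$, and let $S_0$ be the convex hull of $y(RB)$. By (9),
$$u(\xi)^T(y(\xi')-y(\xi))=-\mathcal B_\rho(\xi',\xi)+\tfrac12\rho(\xi')\|u(\xi')-u(\xi)\|^2\le0.$$
Hence $\Pi_{S_0}(A\xi)=y(\xi)$ and $d(A\xi,S_0)=\rho(\xi)$. Lemma 3.1 gives $\int\xi_i\,y\,d\nu=O(D_n)$. The same holds for the choice $\rho=2$, $v=0$. Subtract the two estimates and keep the first $n-1$ coordinates. $\square$

When $n\ge l+2$, the field $v$ has a coordinate that is not determined by $\rho$. We use it to carry an arbitrary Lipschitz function.

**Theorem 3.3.** *Let $n\ge l+2$ and $R\ge1$. For all $P,Q\in\mathcal P_R$,*
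$$\frac{c}{\sqrt{\log(2R)}}\,\zeta_2(P,Q)\le D_n(P,Q)\le C\zeta_2(P,Q).$$

*Proof.* The upper bound is Lemma 2.5. For the lower bound we may take $n=l+2$. Let $J=1+\lceil\log_2R\rceil$. For $0\le j<J$ put $r_j(\xi)=(4^j+\|\xi\|^2)^{1/2}$. Take the weights $\pi_0=1/2+1/(2J)$ and $\pi_j=1/(2J)$ for $j\ge1$, which sum to one. Define
$$\rho:=2+\frac1{12}\sum_{j=0}^{J-1}\pi_j(r_j-2^j).$$
Then $\rho\ge\rho(0)=2$, $r_0/24\le\rho\le3r_0$ and $\|\nabla\rho\|\le1/12$.

With the unit vectors $u_j(\xi)=(\xi,2^j)/r_j(\xi)$, direct computation gives
$$\mathcal B_{r_j}(\xi',\xi)=\tfrac12r_j(\xi')\|u_j(\xi')-u_j(\xi)\|^2\ge\tfrac12r_0(\xi')\|\nabla r_j(\xi')-\nabla r_j(\xi)\|^2.$$
By Jensen's inequality,
$$\rho(\xi')\|\nabla\rho(\xi')-\nabla\rho(\xi)\|^2\le\tfrac12\mathcal B_\rho(\xi',\xi).\tag{10}$$
Let $m=\max\{1,\|\xi\|,\|\xi'\|\}$, and choose $j<J$ with $m\le2^j<2m$. On $2^jB$ we have $\nabla^2r_j\succeq2^{-j-3/2}I$. Hence
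$$\mathcal B_\rho(\xi',\xi)\ge\frac{c\,\|\xi-\xi'\|^2}{Jm}.\tag{11}$$

Let $g$ be 1-Lipschitz with $g(0)=0$, and put $\gamma=g/\rho$, so that $|\gamma|\le24$. If $\|\xi\|\ge\|\xi'\|$, then
$$|\gamma(\xi)-\gamma(\xi')|\le\frac{|g(\xi)-g(\xi')|+|\gamma(\xi')|\,|\rho(\xi)-\rho(\xi')|}{\rho(\xi)}\le\frac{72\|\xi-\xi'\|}{m}.$$
By symmetry the final bound holds for all pairs. Since $\rho(\xi')\le Cm$, inequalities (10) and (11) show that
$$v:=(\nabla\rho,\ \kappa J^{-1/2}\gamma)$$
satisfies (9) and $\|v\|\le1/2$ for a small absolute constant $\kappa>0$. The last coordinate in Lemma 3.2 yields
$$\Big|\int\xi_i\,g\,d\nu\Big|\le C\sqrt J\,D_n(P,Q),\qquad0\le i\le l.\tag{12}$$

Finally, let $h$ satisfy (3) with $h(0)=0$. Then $|h|\le r_0^2$, and $\|\nabla h\|\le r_0$ almost everywhere. The functions $g_i:=\xi_ih/r_0^2$, $0\le i\le l$, are therefore $C$-Lipschitz and vanish at $0$. Since $h=\sum_{i=0}^l\xi_ig_i$, the theorem follows from (12). $\square$

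**Remark.** For $R=1$ only the case $i=0$ of (12) is needed. The lower bound then uses only instances with a deterministic matrix $M$ and a feasible set of diameter at most $C$. The instance must depend on $P$ and $Q$, since one solution vector cannot determine a distribution. There is no analogous lower bound for optimal values, because all Dirac measures give the value $0$.

The dependence on $R$ in Theorem 3.3 is sharp, however many variables are allowed.

**Theorem 3.4.** *For every $R\ge2$ there are $P,Q\in\mathcal P_R$ such that $\zeta_2(P,Q)\ge1/80$ and, for all $n$,*
$$D_n(P,Q)+T_n(P,Q)\le\frac C{\sqrt{\log(2R)}}.$$

*Proof.* Let $J=\lfloor\log_2R\rfloor$ and $s_j=2^j$ for $0\le j<J$. Let $\nu_j$ put the masses $1,-3,3,-1$ at the points $\frac65s_je_1,\frac75s_je_1,\frac85s_je_1,\frac95s_je_1$. This measure annihilates quadratic polynomials. Put
$$\nu:=\frac1{16J}\sum_{j=0}^{J-1}s_j^{-2}\nu_j.$$
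The positive and negative parts of $\nu$ have equal mass, at most $1/3$, and second moments at most $1$. Adding an atom at $0$ to each gives $P,Q\in\mathcal P_R$. The function $h(\xi)=\sum_js_j(s_j/5-|\xi_1-6s_j/5|)_+$ satisfies (3), and $\int h\,d\nu=1/80$.

Fix $S,A,b$ as in the definition of $T_n$. For $t\in\mathbb R$ put $z(t)=tAe_1+b$, $N(t)=N_S(z(t))$ and $\rho(t)=\|N(t)\|$. The function $\rho$ is convex and 1-Lipschitz, with $\rho(t)\le1+|t|$. The increments $\theta_j:=\rho'_+(2s_j)-\rho'_+(s_j)$ of its right derivative are nonnegative and sum to at most $2$.

We claim that on $[s_j,2s_j]$ the map $N$ is within $Cs_j\sqrt{\theta_j}$ of an affine map. This is clear if $N$ vanishes there. Otherwise choose an interior point $t_0$ with $N(t_0)\ne0$, and put
$$u=N(t_0)/\rho(t_0),\qquad\ell(t)=u^T\big(z(t)-\Pi_S(z(t_0))\big).$$
Since $u$ is normal to $S$ at $\Pi_S(z(t_0))$, we have $\ell\le u^TN\le\rho$, with equality at $t_0$. So $\ell$ is a supporting line of $\rho$, and $0\le\rho-\ell\le s_j\theta_j$ on the interval. There we also have
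$$\|N-\rho u\|^2=2\rho(\rho-u^TN)\le6s_j^2\theta_j.$$
The affine map $\ell u$ proves the claim.

It follows that $\|\int\xi_iN_S(A\xi+b)\,d\nu_j\|\le Cs_j^2\sqrt{\theta_j}$. Therefore
$$\Big\|\int\xi_iN_S(A\xi+b)\,d\nu\Big\|\le\frac CJ\sum_j\sqrt{\theta_j}\le\frac C{\sqrt J}.$$
This bounds $T_n$, and Lemma 2.5 bounds $D_n$. $\square$

In particular, under a second moment bound alone, $\sup_nD_n(P,Q)$ can tend to zero while $\zeta_2(P,Q)$ stays bounded below.

## 4. Rates of loss in lower dimensions

From now on $R=1$, so $\zeta_2$ is generated by the 1-Lipschitz functions.

### 4.1. Logarithmic loss

For $n=l+1$, Lemma 3.2 produces only gradients.

**Lemma 4.1.** *Let $P,Q\in\mathcal P_1$, and let $\phi\in C^2(B)$ satisfy $|\phi|,\|\nabla\phi\|,\|\nabla^2\phi\|\le1$. Then $\|\int\nabla\phi\,d\nu\|\le CD_{l+1}(P,Q)$.*

*Proof.* Put $\rho=(9+\varepsilon(\|\xi\|^2+\phi))^{1/2}$ and $v=\nabla\rho=O(\varepsilon)$. Then
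$$\nabla^2\rho=\frac{\varepsilon(2I+\nabla^2\phi)}{2\rho}+O(\varepsilon^2),$$
so $c\varepsilon I\preceq\nabla^2\rho\preceq C\varepsilon I$ for small $\varepsilon$. The left side of (9) is at most $C\varepsilon^2\|\xi-\xi'\|^2$, and the right side is at least $c\varepsilon\|\xi-\xi'\|^2$. Thus Lemma 3.2 applies for a small constant $\varepsilon$. Since $\rho v=\varepsilon(\xi+\nabla\phi/2)$, the claim follows with (7). $\square$

**Theorem 4.2.** *For all $P,Q\in\mathcal P_1$ with $\delta:=\zeta_2(P,Q)>0$,*
$$D_{l+1}(P,Q)\ge\frac{c\,\delta}{\log(4/\delta)}.$$

*Proof.* Write $D=D_{l+1}(P,Q)$. Let $g$ be 1-Lipschitz on $\mathbb R^l$ with $g(0)=0$, and let $g_s=e^{s\Delta}g$ be its Gaussian smoothing. Then $|g-g_s|\le C\sqrt s$, and the derivatives of $g_s$ of order $j\in\{1,2,3\}$ are $O(s^{-(j-1)/2})$.

Applying Lemma 4.1 to suitable multiples of the functions $\partial_ig_s$ gives $|\int\Delta g_s\,d\nu|\le CD/s$ for $0<s\le1$. Applying it to a multiple of $\int_0^{\xi_1}g_1(t,\xi_2,\dots,\xi_l)\,dt$ gives $|\int g_1\,d\nu|\le CD$. Since $g_t=g_1-\int_t^1\Delta g_s\,ds$, we obtain
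$$\delta\le C_1\sqrt t+CD(1+\log(1/t)),\qquad0<t\le1,$$
with a constant $C_1\ge1$. As $\delta\le2$, we may take $\sqrt t=\delta/(2C_1)$. $\square$

We now show that an unbounded loss does occur. We use two properties of the Jacobian of a projection: it is symmetric, and it annihilates the normal direction.

**Lemma 4.3.** *Let $l\ge2$. For every sufficiently large integer $k$ there are a smooth vector field $X$ on $\mathbb R^l$ and a smooth function $g$, both supported in the interior of $B$, with the following properties.*

*(a) $\|X\|_{C^1}\le k^{3k}$ and $\|\int X\,d\xi\|\le C$.*

*(b) $\|\nabla g\|\le C$ and $\int\nabla g^TX\,d\xi\ge k/4$.*

*(c) Let $A\in\mathbb R^{(l+1)\times l}$ with $\|A\|\le1$, and let $u\in\mathbb R^{l+1}$ be a unit vector. Let $G:B\to\mathbb R^{l+1}$ be Lipschitz with $\partial G(\xi)=H(\xi)A$ almost everywhere, where $H(\xi)$ is symmetric, $\|H(\xi)\|\le1$ and $\|H(\xi)u\|\le1/k$. Then*
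$$\Big\|\int(\partial G)X\,d\xi\Big\|\le C\sqrt k.$$

*Proof.* Let $\eta_0,\dots,\eta_l$ be unit vectors forming a regular simplex centered at $0$. Extend them periodically by $\eta_{j+l+1}=\eta_j$. The partial sums $s_j=\eta_1+\dots+\eta_j$, with $s_0=0$, are bounded. Put $\lambda_j=k^{2j}$. For a 1-periodic function $\omega$, write $\omega_j(\xi)=\omega(\lambda_j\eta_j^T\xi)$.

Fix a smooth probability density $p_0$ supported in the interior of $B$. Fix a smooth 1-periodic function $\theta\ge0$ of mean one, supported in $[-\frac18,\frac18]+\mathbb Z$. Define
$$p_j:=p_{j-1}\theta_j\quad(1\le j\le k),\qquad X:=\sum_{j=1}^k(p_j-p_{j-1})\eta_j.$$

*Proof of (a).* Let $\Theta$ be a periodic primitive of $\theta-1$, and put $F_j=\lambda_j^{-1}p_{j-1}\Theta_j$. Then
$$\nabla F_j=(p_j-p_{j-1})\eta_j+\lambda_j^{-1}\Theta_j\nabla p_{j-1}.\tag{13}$$
Integrating (13), and differentiating the definition of $p_j$, we get
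$$\Big|\int(p_j-p_{j-1})\Big|\le\frac{\|\Theta\|_\infty}{\lambda_j}\|\nabla p_{j-1}\|_{L^1},$$
$$\|\nabla p_j\|_{L^1}\le\|\theta\|_\infty\|\nabla p_{j-1}\|_{L^1}+\lambda_j\|\theta'\|_\infty\int p_{j-1}.$$
Let $C_1=\max\{\|\nabla p_0\|_{L^1},4\|\theta'\|_\infty\}$. For large $k$, induction on $j\le k$ gives
$$\|\nabla p_j\|_{L^1}\le C_1\lambda_j,\qquad\Big|\int(p_j-p_{j-1})\Big|\le\frac{C_1\|\Theta\|_\infty}{k^2},\qquad\frac12\le\int p_j\le2.\tag{14}$$
Thus $\|\int X\|\le C$. Also $\|X\|_{C^1}\le C^k\lambda_k\le k^{3k}$ for large $k$. We note that the last term in (13) has $L^1$ norm $O(k^{-2})$.

*Proof of (b).* Choose smooth 1-periodic functions $\psi$ and $\sigma$ as follows. The function $\psi$ has values in $[0,1]$, equals $1$ on $[-\frac18,\frac18]$, and is supported in $[-\frac14,\frac14]+\mathbb Z$. The function $\sigma$ satisfies $\sigma'=1$ on $[-\frac14,\frac14]$. Let $t_0$ be a smooth function with values in $[0,1]$, supported in the interior of $B$ and equal to $1$ on $\operatorname{supp}p_0$. Define
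$$t_j:=t_{j-1}\psi_j,\qquad g:=\sum_{j=1}^k\lambda_j^{-1}t_{j-1}\sigma_j.$$
We have $\|\nabla t_j\|\le C\lambda_j$ and $t_j(\sigma')_j=t_j$. Hence
$$\nabla g=\sum_{j=1}^kt_j\eta_j+\sum_{j=1}^k(t_{j-1}-t_j)(\sigma')_j\eta_j+O(1/k).$$
At every point, $1\ge t_0\ge t_1\ge\dots\ge0$. The first sum is therefore bounded by summation by parts, and the second by telescoping. So $\|\nabla g\|\le C$.

On $\operatorname{supp}p_j$, the functions $t_0,\dots,t_j$ take their maximum value $1$, and $(\sigma')_i=1$ for $1\le i\le j$. The sum of the first $j$ terms of $g$ thus has gradient exactly $s_j$ there. The sum of the remaining terms is $O(\lambda_{j+1}^{-1})$. Integrating that remainder by parts and using (14) gives
$$\int p_j\nabla g=s_j\int p_j+O(k^{-2}),\qquad0\le j\le k.$$
Using (14) again,
$$\eta_j^T\int(p_j-p_{j-1})\nabla g=\int p_j+O(k^{-2})\ge\frac14.$$
Summing over $j$ proves (b).

*Proof of (c).* Put
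$$E_j:=\int(p_j-p_{j-1})\,\partial G,\qquad a_j:=E_j\eta_j,\qquad Z_i:=\sum_{\substack{1\le j\le k\\ j\equiv i\ (\mathrm{mod}\ l+1)}}a_j\quad(0\le i\le l).$$
The integral to be estimated is $\sum_iZ_i$.

For a unit vector $w\perp\eta_j$, integration by parts gives $\int\partial_{\eta_j}F_j\,\partial_wG=\int\partial_wF_j\,\partial_{\eta_j}G$. By (13), the left side is $E_jw+O(k^{-2})$ and the right side is $O(k^{-2})$. Hence
$$E_j=a_j\eta_j^T+O(k^{-2}).\tag{15}$$
Since $\sum_jE_j=\int(p_k-p_0)\partial G=O(1)$, we obtain $\sum_iZ_i\eta_i^T=O(1)$. Multiply this by $\eta_i-\eta_0$, and use that distinct vertices of the simplex have inner product $-1/l$. The result is
$$Z_i=Z_0+O(1),\qquad0\le i\le l.\tag{16}$$

Let $s$ be the least singular value of the square matrix $[A\ \ u]$. We bound $Z_0$ in two ways.

First, $A^TE_j$ is symmetric. For a unit vector $w\perp\eta_j$ this gives $w^TA^Ta_j=\eta_j^TA^TE_jw=O(k^{-2})$. So $A^TZ_i$ is within $O(1)$ of the line $\mathbb R\eta_i$. Since $l\ge2$, the vectors $\eta_0$ and $\eta_1$ are not parallel, and (16) forces $A^TZ_0=O(1)$. Moreover $\|u^T\partial G\|\le1/k$, so $u^TZ_0=O(1)$. Therefore
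$$s\|Z_0\|\le C.\tag{17}$$

Second, suppose that $s\le k^{-1/2}\le1/2$. Choose a unit vector $(w,t)\in\mathbb R^l\times\mathbb R$ with $\|Aw+tu\|=s$. Then $|t|\le s+\|w\|$, so $\|w\|\ge1/4$. Also
$$\|(\partial G)w\|=\|HAw\|\le s+1/k\le2k^{-1/2}.$$
By (14) and (15), $|\eta_j^Tw|\,\|a_j\|\le Ck^{-1/2}$. The vectors $\eta_i$ span $\mathbb R^l$, so $|\eta_i^Tw|\ge c$ for some $i$. For this $i$ we get $\|Z_i\|\le C\sqrt k$.

If instead $s>k^{-1/2}$, then (17) gives $\|Z_0\|\le C\sqrt k$. In both cases (16) completes the proof. $\square$

**Theorem 4.4.** *Let $l\ge2$, and let $P$ be the uniform distribution on $B$. For every sufficiently small $\delta>0$ there is $Q\in\mathcal P_1$ with $\zeta_2(P,Q)=\delta$ and*
$$D_{l+1}(P,Q)+T_{l+1}(P,Q)\le C\delta\sqrt{\frac{\log\log(1/\delta)}{\log(1/\delta)}}.$$

*Proof.* Take $k,X,g$ from Lemma 4.3, and put $\Gamma=k^{3k}$ and $r=\Gamma^{-2}$. Choose at least $cr^{-l}$ disjoint balls $B_y=y+rB$ inside $B$, and let
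$$Y(\xi):=\sum_yX\big((\xi-y)/r\big).$$
Then $\|Y\|\le\Gamma$ and $|\operatorname{div}Y|\le C\Gamma^3$. For $0<\beta\le c\Gamma^{-3}$, the measure $Q:=P+\beta\operatorname{div}Y\,d\xi$ belongs to $\mathcal P_1$, and
$$\int h\,d\nu=\beta\int(\partial h)Y\,d\xi\tag{18}$$
for every Lipschitz map $h$. Taking $h=\sum_yr\,g((\cdot-y)/r)$ gives
$$\zeta_2(P,Q)\ge c\beta k.\tag{19}$$

We show that $T_{l+1}(P,Q)\le C\beta\sqrt k$. Fix $i,S,A,b$ as in Definition 2.4, and put $N(\xi)=N_S(A\xi+b)$. The map $\Pi_S$ is a nonexpansive gradient of a convex function. Almost everywhere it is therefore differentiable, with a symmetric Jacobian between $0$ and $I$. By Fubini's theorem, for almost every $b$ this holds at $A\xi+b$ for almost every $\xi$. Since $\int\xi_iN\,d\nu$ is continuous in $b$, it suffices to treat such $b$.

Let $H(\xi)$ be this Jacobian at $A\xi+b$. The projection is constant along outward normal rays, so
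$$\partial N=(I-H)A,\qquad HN=0.$$
On $B_y$ we have $\partial(\xi_iN)=y_i\,\partial N+N(y)e_i^T+O(r)$, where $y_0:=1$ and $e_0:=0$. By (18), Lemma 4.3(a) and $r\Gamma\le1$,
$$\Big\|\int\xi_iN\,d\nu\Big\|\le C\beta+\beta\sum_y\Big\|\int_{B_y}(\partial N)Y\,d\xi\Big\|.\tag{20}$$

Consider first the balls with $\|N(y)\|\ge kr$. With $u=N(y)/\|N(y)\|$, almost every $\xi\in B_y$ satisfies
$$\|H(\xi)u\|=\frac{\|H(\xi)(N(y)-N(\xi))\|}{\|N(y)\|}\le\frac1k.$$
Apply Lemma 4.3(c) to $G(\xi)=r^{-1}\Pi_S(A(y+r\xi)+b)$, and Lemma 4.3(a) to the constant term $A$ of $\partial N$. Each of these balls contributes at most $Cr^l\sqrt k$ to the sum in (20). Together they contribute at most $C\sqrt k$.

The remaining balls lie in $\Omega:=\{\xi\in B:\|N(\xi)\|<\varepsilon\}$, where $\varepsilon=2kr$. The function
$$\Phi(\xi):=\int_0^{d(A\xi+b,S)}\min\{t,\varepsilon\}\,dt$$
is convex. Its gradient $A^T\Pi_{\varepsilon B}(N(\xi))$ is Lipschitz and has norm at most $\varepsilon$. Thus $\Delta\Phi\ge0$ almost everywhere, and $\int_B\Delta\Phi\le C\varepsilon$ by the divergence theorem. Almost everywhere on $\Omega$,
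$$\Delta\Phi=\operatorname{tr}\big(A^T(I-H)A\big)\ge\operatorname{tr}\big(A^T(I-H)^2A\big)\ge\|\partial N\|^2.$$
By the Cauchy–Schwarz inequality, the remaining balls contribute at most
$$\Gamma\int_\Omega\|\partial N\|\le C\Gamma\sqrt{kr}=C\sqrt k.$$

We have proved $T_{l+1}\le C\beta\sqrt k$. By (19) and Lemma 2.5, $D_{l+1}+T_{l+1}\le C\zeta_2/\sqrt k$.

The distance $\zeta_2(P,Q)$ is proportional to $\beta$. By (19), for large $k$ it takes every value in $(0,k^{-9k}]$ as $\beta$ varies. Given $\delta$, choose the largest $k$ with $\delta\le k^{-9k}$. Then $k\ge c\log(1/\delta)/\log\log(1/\delta)$, which proves the theorem. $\square$

### 4.2. Polynomial loss

For a unit vector $\theta\in\mathbb R^l$, let $P_\theta$ be the distribution of $\theta^T\xi$ under $P$. Bobkov and Götze [2, inequality (1.6)] proved that all distributions on the unit ball satisfy
$$\zeta_2(P,Q)\le18\sup_{\|\theta\|=1}\zeta_2(P_\theta,Q_\theta)^{2/(l+2)}.\tag{21}$$
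They state this for the Kantorovich metric, which equals $\zeta_2$ here. We use it only in part (ii) below.

**Theorem 4.5.** *(i) Let $1\le n\le l$, and let $P$ be uniform on $B$. For every sufficiently small $\delta>0$ there is $Q\in\mathcal P_1$ with $\zeta_2(P,Q)=\delta$ and*
$$D_n(P,Q)+T_n(P,Q)\le C\delta^{(l-n+3)/2}.$$

*(ii) If $n\ge2$, then $D_n(P,Q)\ge c\,\zeta_2(P,Q)^{(l+2)/2}$ for all $P,Q\in\mathcal P_1$.*

*Proof.* (i) Fix a smooth probability density $\chi$ supported in the interior of $B$. For large $\lambda$ and $0<\beta\le c/\lambda$, put
$$Q:=P+\beta\,\partial_1\big(\chi(\xi)\sin(\lambda\|\xi\|^2)\big)\,d\xi.$$
Then $Q\in\mathcal P_1$, and $\int h\,d\nu=\beta\int(\partial_1h)\,\chi\sin(\lambda\|\xi\|^2)\,d\xi$ for Lipschitz $h$. The function $h=-\lambda^{-1}\xi_1\cos(\lambda\|\xi\|^2)$ is $C$-Lipschitz on $B$. For this $h$, the last integral tends to $\int\xi_1^2\chi\,d\xi$ as $\lambda\to\infty$. Hence $\zeta_2(P,Q)\ge c\beta$.

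Let $p=l-n+1$. We claim that $T_n(P,Q)\le C\beta\lambda^{-p/2}$. By continuity we may assume, in Definition 2.4, that $S$ is a polytope and that $A$ has rank $n$. For a nonempty face $F$ of $S$, with relative interior $\operatorname{ri}F$ and normal cone $\mathcal N_F$, put
$$\Omega_F:=\{\xi:A\xi+b\in\operatorname{ri}F+\mathcal N_F\}.$$
These convex sets partition $\mathbb R^l$. Almost everywhere on $\Omega_F$, the map $\partial_1(\xi_iN_S(A\xi+b))$ agrees with an affine map $\ell_F$. Its coefficients are $O(1)$ if $\Omega_F$ meets $B$, and we may take $\ell_F=0$ if $\mathcal N_F=\{0\}$.

If $\mathcal N_F\ne\{0\}$, choose a unit vector $w\perp\ker A$ with $Aw\in\mathcal N_F$. The subspace $E=\mathbb Rw\oplus\ker A$ has dimension $p$. Use orthonormal coordinates $t_1,\dots,t_p$ on $E$, with $t_1$ along $w$. The set $\Omega_F$ is stable under addition of $\ker A$ and of $\mathbb R_+w$. Up to a null set, each of its sections parallel to $E$ therefore has the form $\{t_1>a\}$ with $a\in[-\infty,\infty]$.

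On such a section, $\|\xi\|^2$ is a constant plus $\|t\|^2$. The Fresnel integral of $e^{\mathrm i\lambda s^2}$ over any interval is $O(\lambda^{-1/2})$. One integration by parts in each of $t_1,\dots,t_p$ thus bounds the integral of $\ell_F\chi\sin(\lambda\|\xi\|^2)$ over the section by $C\lambda^{-p/2}$.

That integral vanishes unless the section meets $B$. If it does meet $B$, its intersection with $2B$ contains half of a $p$-dimensional unit ball. By Fubini's theorem,
$$\Big\|\int_{\Omega_F}\ell_F\,\chi\sin(\lambda\|\xi\|^2)\,d\xi\Big\|\le C\lambda^{-p/2}\operatorname{vol}(\Omega_F\cap2B).$$
Summing over $F$ proves the claim.

Now take $\lambda=c/\delta$ with $c$ small, and choose $\beta$ so that $\zeta_2(P,Q)=\delta$. Then $\beta\le C\delta$, so $T_n\le C\delta^{1+p/2}$. Lemma 2.5 bounds $D_n$.

(ii) On $[-1,1]$, every smooth 1-Lipschitz function vanishing at $0$ equals $\phi'$ for some $\phi$ as in Lemma 4.1. That lemma, with $l=1$, gives $\zeta_2(P_\theta,Q_\theta)\le CD_2(P_\theta,Q_\theta)$. An admissible instance in the variable $\theta^T\xi$ is also admissible in $\xi$. Hence $D_2(P_\theta,Q_\theta)\le D_n(P,Q)$, and (21) finishes the proof. $\square$

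Combining Theorems 3.3 and 4.4 with $D_n\le D_{n+1}$ gives the threshold.

**Corollary 4.6.** *Let $l\ge2$. There is $c>0$ with $D_n(P,Q)\ge c\,\zeta_2(P,Q)$ for all $P,Q\in\mathcal P_1$ if and only if $n\ge l+2$.*

The restriction $l\ge2$ is needed. For $l=1$, Lemma 4.1 and Theorem 4.5(i) place the threshold at $n=2$.

## 5. Conclusions

We have determined when the metric in the stability theorem of Liu, Li and Xu is optimal, for estimates that are uniform over admissible instances. For distributions on the unit ball and $n\ge l+2$, every such estimate is at least a constant multiple of $\zeta_2$. For $l\ge2$ and $n\le l+1$, the pseudo-metric $T_n$ gives a Lipschitz estimate, and $T_n/\zeta_2$ can be arbitrarily small. On $\mathcal P_R$ with $n\ge l+2$, the largest possible improvement is exactly of order $\sqrt{\log(2R)}$.

Below the threshold, our upper and lower rates do not match. For $n=l+1$ and $l\ge2$, the power of the logarithm lies between $1/2$ and $1$. For $2\le n\le l$, the exponent lies between $(l-n+3)/2$ and $(l+2)/2$. Their exact values remain open.
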